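\documentclass[conference,onecolumn]{IEEEtran}
\usepackage[margin=2.5cm]{geometry}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{dfn}{Definition}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}

\begin{document}
\sloppy

\title{The Capacity Region of Multi-Resolution Streaming\\ in Totally Balanced Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study multi-resolution streaming among peers when each uploaded stream reaches a prescribed set of receivers. For every acyclic network whose access sets are totally balanced, we determine the capacity region under arbitrary coding, for any number of layers, peers and hops. The region is given by a linear program of polynomial size. It is achieved by binary linear codes, and coding across layers can be necessary. The result covers peers with write-once buffers that arrive and leave on any known schedule, and interactive local broadcast on any strongly chordal graph. Total balancedness is also the exact condition for linear codes to suffice for all demands in one-hop networks, provided that peers may access any single stream, have private links from the source, and may already hold lower layers.
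\end{abstract}

\section{Introduction}\label{intro}

We study the delivery of a layered video~\cite{schwarz} to peers that ask for different numbers of layers, over a network that is only partially connected. Every stream uploaded by the source or by a peer has a capacity and a set of peers that receive it. A stream may be an ordinary link, a multicast channel, a radio transmission, or the content of a buffer that other peers read. The question is which vectors of layer rates the network can support.

A solution may use routing only, may code within each layer (intra-session coding), or may code across layers (inter-session coding). Only the last class gives the information theoretic capacity. Chan and Grant~\cite{chan} showed that in general networks, already with two layers, the capacity region need not be polyhedral and linear codes need not achieve it. One would therefore like to know which property of a network makes the problem solvable.

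Karag\"oz, Yavuz, Ho and Effros~\cite{karagoz} solved the fully-connected network with unicast links and upload constraints, where routing is optimal. Yeung and Zhang~\cite{yeungzhang} solved symmetrical multilevel diversity coding, where intra-session coding is optimal. The other exact results closest to ours bound the size of the instance. They treat two receivers~\cite{ngai}, three streams~\cite{mohajer}, or small systems enumerated by computer~\cite{li}. For two layers in one-hop (combination) networks, Saeedi Bidokhti, Prabhakaran and Diggavi~\cite{bidokhti} found the capacity region when at most three receivers demand only the base layer.

In this paper we replace bounds on size by a structural condition, total balancedness, which excludes one kind of cycle among the sets of streams that the peers see. For acyclic networks with this property, the capacity region is a linear program of polynomial size and is achieved by binary linear codes (Corollary~\ref{capacity}). Unlike in~\cite{karagoz,yeungzhang}, inter-session coding can be strictly better than intra-session coding. Corollary~\ref{classes} gives three kinds of peer networks to which this applies.

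We then prove two results on one-hop networks. If peers may access single streams, have private links from the source and may hold lower layers, every access structure that is not totally balanced has a three-layer instance on which linear codes fail (Theorem~\ref{dichotomy}). For two layers and no initial holdings, only the base-layer receivers need satisfy the condition (Theorem~\ref{two}). Our results complement~\cite{karagoz} and do not contain it, since a full mesh of separate links lies outside our class.

\section{Problem Definition}\label{probdef}

A network has a source $p_0$, peers $p_1,\ldots,p_k$, and a set $E$ of $N\ge1$ streams. Each stream has one sender, and $\Out_i$ denotes the set of streams sent by $p_i$. Peer $p_i$ receives the streams in a set
$$\In_i\subseteq \Out_0\cup\cdots\cup\Out_{i-1}.$$
The network is thus acyclic, and a stream may have many receivers. It is \emph{one-hop} if only the source sends.

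The source holds layers $x_1,\ldots,x_n$ with rates $L=(L_1,\ldots,L_n)\ge0$. We write $x_{\le j}=(x_1,\ldots,x_j)$ and $L_{\le j}=L_1+\cdots+L_j$. Peer $p_i$ initially holds $x_{\le a_i}$ and demands $x_{\le r_i}$, where $0\le a_i\le r_i\le n$. The usual streaming problem has all $a_i=0$, and a pure helper has $r_i=0$. Stream $e$ has capacity $c_e\ge0$ and carries a random variable $T_e$. For $B\subseteq E$ we put $T_B=(T_e)_{e\in B}$ and $c(B)=\sum_{e\in B}c_e$. Logarithms are to base 2.

The pair $(L,c)$ is \emph{achievable} if, for every $\epsilon>0$, there is a code of some block length $t\ge1$ with the following properties.

\textit{i)} The layers are independent and uniform on finite sets, and $|H(x_j)/t-L_j|\le\epsilon$.

\textit{ii)} $T_{\Out_0}$ is a function of $x_{\le n}$, and for $i\ge1$, $T_{\Out_i}$ is a function of $(T_{\In_i},x_{\le a_i})$.

\textit{iii)} Each $T_e$ takes at most $2^{t(c_e+\epsilon)}$ values.

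\textit{iv)} Each peer $p_i$ decodes $x_{\le r_i}$ from $(T_{\In_i},x_{\le a_i})$ with error probability at most $\epsilon$.

The \emph{capacity region} is the set of achievable pairs, and it is closed. A code is \emph{linear} if the layers are uniform vectors over a finite field and all the functions in ii) are linear. If each node $p_i$ divides one upload capacity $C_i$ among its streams, we simply add the linear constraints $c(\Out_i)\le C_i$.

The \emph{access family} $\mathcal H$ of the network consists of the sets $\In_i$ and $\In_i\cup\Out_i$ for $1\le i\le k$, together with all singletons of $E$.

\begin{dfn}
A \emph{special cycle} in a family of sets consists of distinct elements $e_1,\ldots,e_\ell$ with $\ell\ge3$, and members $B_1,\ldots,B_\ell$ of the family, such that
$$B_q\cap\{e_1,\ldots,e_\ell\}=\{e_q,e_{q+1}\}\qquad(\text{indices modulo }\ell).$$
A family with no special cycle is \emph{totally balanced}. A network is totally balanced if its access family is.
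\end{dfn}

\section{Approach}\label{approach}

We begin with a totally balanced network in which layers must be mixed. The source sends four streams of capacity 1. Five peers with $a_i=0$ receive
$$\{1\},\quad\{1,2\},\quad\{2,3\},\quad\{3,4\},\quad\{4\}.$$
The first and the last demand $x_1$, and the others demand $(x_1,x_2)$. The streams $x_1,\ x_1+x_2,\ x_2,\ x_1$ achieve $L=(1,1)$. Suppose instead that stream $e$ is split into a rate $u_e$ for $x_1$ and a rate $w_e$ for $x_2$. Then each of $u_1$, $u_2+u_3$, $u_4$ is at least $L_1$, and each of $w_1+w_2$, $w_3+w_4$ is at least $L_2$. Intra-session coding is therefore limited to $3L_1+2L_2\le4$.

The converse in~\cite{karagoz} follows entropies along two chains: a growing set of peers and a growing set of layers. We will see that, for one new stream measured against two chains, the basic entropy inequalities are the only constraints. Total balancedness lets us add the streams one at a time so that only two chains ever matter. This rests on the following known fact, in which $[e]=\{1,\ldots,e\}$.

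\begin{lem}[\cite{brouwer,anstee}]\label{order}
A family $\mathcal H$ of subsets of $E$ is totally balanced if and only if $E$ can be numbered $1,\ldots,N$ so that, for each $e$, the sets $B\cap[e-1]$ with $e\in B\in\mathcal H$ form a chain under inclusion.
\end{lem}

Deleting elements preserves total balancedness, so the numbering can be found greedily from $N$ down to $1$. It need not agree with the order in which the streams are sent.

We order the grid $\{0,\ldots,m\}\times\{0,\ldots,n\}$ coordinatewise, with minimum $\wedge$ and maximum $\vee$. A function $\sigma$ on the grid is \emph{submodular} if $\sigma(z\wedge z')+\sigma(z\vee z')\le\sigma(z)+\sigma(z')$ for all $z,z'$.

\begin{dfn}
For functions $\rho,\sigma$ on the grid, we say that $\sigma$ \emph{extends} $\rho$ if $\sigma$ is nondecreasing and submodular, and $\sigma-\rho$ is nonincreasing and vanishes at every point $(s,n)$. In particular $\sigma\ge\rho$.
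\end{dfn}

In the next two lemmas, $V$ is a finite-dimensional vector space over any field, with chains of subspaces $U_0\subseteq\cdots\subseteq U_m$ and $V_0\subseteq\cdots\subseteq V_n=V$. We put $\rho(s,j)=\dim(U_s+V_j)$, and $\sigma$ is an integer-valued function that extends $\rho$. These and all later lemmas are proved in the Appendix.

\begin{lem}\label{vector}
There is a vector $y\in V$ such that, for all $(s,j)$, we have $y\in U_s+V_j$ if and only if $\sigma(s,j)=\rho(s,j)$.
\end{lem}

\begin{lem}\label{subspace}
There is a subspace $Y\subseteq V$ such that $\dim(Y+U_s+V_j)=\sigma(s,j)$ for all $(s,j)$.
\end{lem}

These lemmas were suggested by a closely related fact from Schubert calculus: every three-dimensional permutation array is realized by three flags~\cite{shapiro,eriksson}. The analogous statement for four flags is false~\cite{billey}. We give a direct proof of the form that we need.

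Now fix a totally balanced network, numbered as in Lemma~\ref{order}. Write the chain belonging to $e$ as
$$\emptyset=A^e_0\subset A^e_1\subset\cdots\subset A^e_{m_e},$$
and let
$$\mathcal F=\{B\cap[e]: B\in\mathcal H,\ 0\le e\le N\}.$$
Then $\mathcal F$ contains $\mathcal H$ and every $A^e_s$. Its members with largest element $e$ are exactly the sets $A^e_s\cup\{e\}$. The capacity region will be stated in terms of the following object.

\begin{dfn}
A \emph{profile} for $(L,c)$ is a function $h:\mathcal F\times\{0,\ldots,n\}\to\mathbb R$ such that
\begin{align}
&h(\emptyset,j)=L_{\le j} &&\text{for all } j,\label{p1}\\
&(s,j)\mapsto h(A^e_s\cup\{e\},j)\ \text{ extends }\ (s,j)\mapsto h(A^e_s,j) &&\text{for all } e,\label{p2}\\
&h(\{e\},0)\le c_e &&\text{for all } e,\label{p3}\\
&h(\In_i\cup\Out_i,r_i)=h(\In_i,a_i) &&\text{for } 1\le i\le k.\label{p4}
\end{align}
\end{dfn}

These conditions are linear in $(L,c,h)$. Monotonicity need only be imposed on adjacent grid points, and submodularity on unit squares. With $M=\sum_{B\in\mathcal H}|B|$ there are at most $M$ pairs $(e,s)$. The system thus has $O(nM)$ variables and $O(nM+k)$ constraints.

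\section{Converse Bound for the Capacity Region}

The bound below uses a small part of the usual linear programming outer bound~\cite{yeung}, which has exponentially many variables.

\begin{thm}\label{converse}
In a totally balanced network, every achievable pair $(L,c)$ has a profile.
\end{thm}

\begin{proof}
Take a code satisfying i)--iv) with $\epsilon\le1/2$, and define
$$h_\epsilon(F,j)=\frac1t H(T_F,x_{\le j}).$$
By i), equation (\ref{p1}) holds to within $n\epsilon$. By iii), inequality (\ref{p3}) holds to within $\epsilon$.

The function $(s,j)\mapsto H(T_e,T_{A^e_s},x_{\le j})$ is nondecreasing. It is submodular, because $\vee$ and $\wedge$ correspond to the union and intersection of the sets of variables involved. Moreover,
$$h_\epsilon(A^e_s\cup\{e\},j)-h_\epsilon(A^e_s,j)=\frac1tH(T_e\mid T_{A^e_s},x_{\le j}).$$
This is nonincreasing in $(s,j)$, and it is zero at $j=n$ because every stream is a function of the layers. Hence (\ref{p2}) holds exactly.

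By ii), iv) and Fano's inequality,
\begin{align*}
0\le h_\epsilon(\In_i\cup\Out_i,r_i)-h_\epsilon(\In_i,a_i)
&=\frac1tH(x_{\le r_i}\mid T_{\In_i},x_{\le a_i})\\
&\le H_b(\epsilon)+\epsilon(L_{\le n}+n\epsilon),
\end{align*}
where $H_b$ is the binary entropy function. All values of $h_\epsilon$ lie in $[0,L_{\le n}+n\epsilon]$. So $h_\epsilon$ has a limit point as $\epsilon\to0$, and this limit point is a profile.
\end{proof}

\section{A Linear Coding Scheme that Achieves the Capacity Region}

We now construct a code whose entropies equal a given profile.

\begin{thm}\label{achieve}
In a totally balanced network, every pair $(L,c)$ that has a profile is achievable by binary linear codes. If $(L,c)$ is rational, a single binary linear code satisfies i)--iv) with $\epsilon=0$.
\end{thm}

\begin{proof}
The triples $(L,c,h)$ satisfying (\ref{p1})--(\ref{p4}) form a rational polyhedral cone. Its rational points are dense in it, and a rational pair with a profile has a rational profile. It is therefore enough to treat a rational triple. Choose $t$ so that $tL$ and $th$ are integral.

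Let $x_j$ consist of $tL_j$ bits. Let $V$ be the space of linear forms over $\mathbb F_2$ in all these bits, and let $V_j$ be the subspace of forms in $x_{\le j}$. We choose subspaces $Y_1,\ldots,Y_N$ of $V$ in this order so that, writing $Y(F)=\sum_{e\in F}Y_e$,
\begin{equation}\label{rank}
\dim\big(Y(F)+V_j\big)=t\,h(F,j)\qquad\text{for all }F\in\mathcal F,\ 0\le j\le n.
\end{equation}

For $F=\emptyset$ this is (\ref{p1}). Suppose that (\ref{rank}) holds for all members of $\mathcal F$ contained in $[e-1]$. The subspaces $U_s=Y(A^e_s)$ form a chain, and $\dim(U_s+V_j)=t\,h(A^e_s,j)$. By (\ref{p2}), Lemma~\ref{subspace} applies with
$$\sigma(s,j)=t\,h(A^e_s\cup\{e\},j).$$
Let $Y_e$ be the subspace it provides. Then (\ref{rank}) holds for every set $A^e_s\cup\{e\}$. These are all the members of $\mathcal F$ with largest element $e$, so the induction is complete.

Stream $e$ carries the values of a basis of $Y_e$. By (\ref{rank}) and (\ref{p3}), this takes $t\,h(\{e\},0)\le tc_e$ bits. For a peer $p_i$ we have the inclusion
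$$Y(\In_i)+V_{a_i}\ \subseteq\ Y(\In_i\cup\Out_i)+V_{r_i}.$$
By (\ref{rank}) and (\ref{p4}) the two sides have the same dimension, so they are equal. Every bit that $p_i$ must send or decode is thus a linear combination of bits that it receives or holds. The nodes can therefore carry out the code in the order $p_0,p_1,\ldots,p_k$.
\end{proof}

Theorems~\ref{converse} and~\ref{achieve} together give our main result.

\begin{cor}\label{capacity}
In a totally balanced network with any number of layers and peers, $(L,c)$ is achievable if and only if the linear system (\ref{p1})--(\ref{p4}) is feasible. For rational data this can be decided in polynomial time. Binary linear codes with zero error achieve the whole capacity region.
\end{cor}

\section{Three Classes of Peer Networks}

\textit{A. Helpers within range.} The source sends one stream to each of several helpers, which are located on a tree with edge lengths. Each helper repeats its stream. Each peer has a location on the tree and its own range. It receives the streams of all helpers within that range, and a private stream from the source. We regard this as a one-hop network. When the tree is a path it can be read as time, with each peer listening to a multicast during an arbitrary window.

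\textit{B. Arrivals and departures.} Peer $p_i$ arrives at time $\alpha_i$ and leaves at time $\omega_i>\alpha_i$. The schedule is known in advance, and $\alpha_1<\cdots<\alpha_k$. On arrival, $p_i$ receives a private stream $d_i$ from the source and reads the buffers of all peers present. It decodes its resolution and fills its own buffer $b_i$, which then stays fixed. Thus
$$\In_i=\{d_i\}\cup\{b_l:\alpha_l<\alpha_i<\omega_l\},\qquad \Out_i=\{b_i\}.$$
The buffer sizes are the capacities $c_{b_i}$, and the total upload of the source is $\sum_i c_{d_i}$.

\begin{lem}\label{AB}
All networks of classes A and B are totally balanced.
\end{lem}

\textit{C. Interactive local broadcast.} The nodes $p_0,\ldots,p_k$ form a connected undirected graph, and all $a_i=0$. There may be any finite number of rounds. In each round, each node sends a message from a fixed alphabet to all its neighbors. The message depends on everything the node has heard, and on the layers if the node is the source. The total rate sent by $p_i$ is at most $C_i$, and achievability is defined as before.

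We assume that the graph is \emph{strongly chordal}. Equivalently~\cite{farber}, it is chordal and its maximal cliques form a totally balanced family. Interval graphs and trees are examples. Information may travel in cycles in this model, but the next lemma removes the cycles.

\begin{lem}\label{C}
Every network of class C has the same capacity region as a totally balanced network with one stream of capacity $C_i$ for each node $p_i$. This network is read off from a clique tree of the graph.
\end{lem}

\begin{cor}\label{classes}
For classes A, B and C, with arbitrary capacities and demanded resolutions, the capacity region is given by a linear program of polynomial size and is achieved by binary linear codes.
\end{cor}

\section{Necessity of Total Balancedness}

Let $\mathcal B$ be a family of subsets of a finite set $E_0$ that contains all singletons. A \emph{$\mathcal B$-network} is a one-hop network in which the source sends the streams of $E_0$ and one private stream per peer. Each peer receives its private stream and one set from $\mathcal B$. The numbers of layers and peers, and the pairs $(a_i,r_i)$, are arbitrary.

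\begin{thm}\label{dichotomy}
Linear codes achieve the capacity region of every $\mathcal B$-network if and only if $\mathcal B$ is totally balanced. If it is not, some $\mathcal B$-network with three layers has an achievable pair that linear codes cannot achieve, whatever fields and block lengths they use.
\end{thm}

The proof uses receivers to force prescribed entropies, an idea of~\cite{chan}, together with a standard type of violation of Ingleton's inequality~\cite{matus}.

\begin{proof}
A private stream lies in at most one member of the access family of size at least two, so it lies on no special cycle. Hence, if $\mathcal B$ is totally balanced, so is every $\mathcal B$-network, and Corollary~\ref{capacity} applies.

Now let $e_1,\ldots,e_\ell$ and $B_1,\ldots,B_\ell$ form a special cycle in $\mathcal B$. On a space of 12 equally likely outcomes, take independent bits $Z_2,Z_3$ with $\Pr(Z_2=1)=3/4$ and $\Pr(Z_3=1)=2/3$. Put
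$$Z_1=\max(Z_2,Z_3),\qquad x_2=\min(Z_2,Z_3),\qquad Z_q=Z_3\quad(3<q\le\ell).$$
Each value of $x_2$ occurs on six outcomes. Let $x_3\in\{1,\ldots,6\}$ identify the outcome among these six. Let $x_1=(K_1,\ldots,K_\ell)$ consist of new independent uniform bits. The three layers are then independent and uniform, with $L=(\ell,1,\log6)$.

Define $T^*_{e_q}=Z_q+K_q \bmod 2$ and $c_{e_q}=1$. Every other stream of $E_0$ is constant and has capacity 0. Put $h^*(B,j)=H(T^*_B,x_{\le j})$. The bits $T^*_{e_q}$ are independent and uniform, so $h^*(B,0)=c(B)$.

For each set $B$ among the $B_q$ and the $\{e_q\}$, and each $j\in\{1,2\}$, introduce two peers that receive $B$:
\begin{align*}
&\text{one with }(a,r)=(0,j)\text{ and private capacity }h^*(B,j)-c(B),\\
&\text{one with }(a,r)=(j,3)\text{ and private capacity }L_{\le3}-h^*(B,j).
\end{align*}
In both cases the private capacity equals $H(x_{\le r}\mid T^*_B,x_{\le a})$. Take $t$ independent copies of all the variables and use Slepian--Wolf coding~\cite{slepian} on the private streams. This shows that $(L,c)$ is achievable.

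Next consider any sequence of codes for $(L,c)$ with $\epsilon\to0$. Fano's inequality for the two peers gives
$$\frac1tH(T_B,x_{\le j})\le c(B)+\big(h^*(B,j)-c(B)\big)+o(1),$$
$$L_{\le3}\le\frac1tH(T_B,x_{\le j})+\big(L_{\le3}-h^*(B,j)\big)+o(1).$$
Thus $H(T_B,x_{\le j})/t\to h^*(B,j)$. Write $S_q=T_{e_q}$. Streams of capacity 0 contribute only $o(1)$. So, for $j\in\{1,2\}$, the normalized entropies of $(S_q,x_{\le j})$ and $(S_q,S_{q+1},x_{\le j})$ converge to their values in the example above.

Suppose that the codes are linear. Entropies conditioned on $x_1$ are then proportional to dimensions of subspaces of a quotient space. Ingleton's inequality for four subspaces~\cite{ingleton} gives
\begin{equation}\label{ing}
I(x_2;S_1\mid x_1)\le I(x_2;S_1\mid S_2,x_1)+I(x_2;S_1\mid S_3,x_1)+I(S_2;S_3\mid x_1).
\end{equation}
For $3\le q<\ell$ we have $Z_q=Z_{q+1}$, so both $H(S_q\mid S_{q+1},x_1)/t$ and $H(S_{q+1}\mid S_q,x_1)/t$ tend to 0. After dividing (\ref{ing}) by $t$, we may therefore replace $S_3$ by $S_\ell$ in the middle term on the right, with error $o(1)$.

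Every term now involves only one stream or two cyclically consecutive streams, so we can pass to the limit. In the example, $x_1$ is independent of the $Z_q$, and given $x_1$ the bits $T^*_{e_q}$ and $Z_q$ determine each other. We obtain
$$I(x_2;Z_1)\le I(x_2;Z_1\mid Z_2)+I(x_2;Z_1\mid Z_3)+I(Z_2;Z_3).$$
Given either $Z_2$ or $Z_3$, one of the minimum and the maximum is constant. Hence the right side is 0. The left side is positive, because the event $Z_1=0$ has probability $1/12$ and forces the uniform bit $x_2$ to be 0. This contradiction completes the proof.
\end{proof}

\section{Two Layers with Arbitrary Full-Resolution Peers}

In the setting of~\cite{bidokhti}, the condition can be dropped for the peers that demand everything. The next theorem allows any number of base-layer peers. It includes every network with two of them, since any two sets form a totally balanced family. A \emph{polymatroid} on $E$ is a nondecreasing submodular set function $g$ with $g(\emptyset)=0$.

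\begin{thm}\label{two}
Consider a one-hop network with $n=2$, all $a_i=0$ and all $r_i\in\{1,2\}$. Suppose that the sets $\In_i$ with $r_i=1$ form a totally balanced family. Then $(L,c)$ is achievable if and only if there is a polymatroid $g$ on $E$ such that
\begin{align*}
&g(E)\le L_2,\qquad g(\{e\})\le c_e\ \text{ for all }e,\\
&c(\In_i)\ge L_1+g(\In_i)\ \text{ for all }i,\qquad g(\In_i)=L_2\ \text{ whenever }r_i=2.
\end{align*}
Linear codes over sufficiently large fields achieve this region.
\end{thm}

\begin{proof}
For the converse, let $g$ be a limit point of $B\mapsto H(T_B\mid x_1)/t$ as $\epsilon\to0$. The conditions follow from i), iii), Fano's inequality and the identity $H(T_B)=I(T_B;x_1)+H(T_B\mid x_1)$.

For achievability we may assume, as in Theorem~\ref{achieve}, that $L$, $c$ and $g$ are integral. We use the following lemma.

\begin{lem}\label{free}
Let $\mathcal H$ be a totally balanced family on $E$ containing all singletons, and let $g$ be an integer polymatroid with $g(E)\le\dim V$, where $V$ is a vector space over a field with more than $2^N$ elements. Then there are subspaces $Y_e\subseteq V$ such that $\dim Y(B)\ge g(B)$ for all $B\subseteq E$, with equality for $B\in\mathcal H$.
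\end{lem}

Apply it to the sets of the base-layer peers and the singletons, with $V$ the space of linear forms in the $L_2$ symbols of $x_2$. Then $\dim Y(\In_i)=g(\In_i)$ for every peer. When $r_i=2$, this holds because $g(\In_i)=\dim V$.

Stream $e$ carries $c_e$ symbols of the form $u(x_1)+y(x_2)$. The forms $y$ span $Y_e$, and the forms $u$ are still to be chosen. The forms $y$ seen by $p_i$ satisfy $c(\In_i)-g(\In_i)\ge L_1$ independent linear relations. Applying $L_1$ of them to the received symbols gives a square linear system in $x_1$ alone. Since these relations are independent, the determinant is a nonzero polynomial in the coefficients of the forms $u$. Over a large enough field, all $k$ determinants can be made nonzero at once. Every peer then decodes $x_1$. A peer with $r_i=2$ subtracts the terms $u(x_1)$ and decodes $x_2$.
\end{proof}

\section{Conclusion}

For totally balanced networks, the multi-resolution capacity region is a small linear program, and binary linear codes achieve it even where layers must be mixed. For one-hop networks with single-stream access, private links and initial holdings, no larger class of access structures is always solved by linear codes. Our proof of this last statement uses peers that already hold lower layers. We do not know the exact boundary when all peers start with nothing.

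\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{vector}]
Any two chains of subspaces have a common adapted basis (the Bruhat decomposition). That is, $V$ has a basis such that each $U_s$ and each $V_j$ is spanned by a subset of it. Let $Q(s,j)$ be the set of basis vectors lying in neither $U_s$ nor $V_j$, and let $D=\dim V$. Then
$$|Q(z)|=D-\rho(z),\qquad Q(z)\cap Q(z')=Q(z\vee z').$$
A vector lies in $U_s+V_j$ if and only if its expansion uses no element of $Q(s,j)$.

Let $\mathcal Z=\{z:\sigma(z)=\rho(z)\}$. Since $\sigma-\rho$ is nonnegative and nonincreasing, $\mathcal Z$ is closed upward. It contains every point $(s,n)$. Let $y$ be the sum of all basis vectors outside $\bigcup_{z\in\mathcal Z}Q(z)$. Then $y\in U_s+V_j$ whenever $(s,j)\in\mathcal Z$. It remains to show that, for $w\notin\mathcal Z$, the set $Q(w)$ is not contained in that union.

Let $z_1,\ldots,z_d$ be the minimal elements of the nonempty set $\{z\in\mathcal Z:z\ge w\}$. Write $z_l=(s_l,j_l)$, ordered so that $s_1<\cdots<s_d$ and $j_1>\cdots>j_d$. We have
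\begin{equation}\label{cover}
Q(w)\cap\bigcup_{z\in\mathcal Z}Q(z)=\bigcup_{z\in\mathcal Z}Q(w\vee z)=\bigcup_{l=1}^dQ(z_l).
\end{equation}
Put $\tau=D-\sigma$, so that $\tau(z)=|Q(z)|$ on $\mathcal Z$. Each set $Q(z_{l+1})$ adds at most $|Q(z_{l+1})\setminus Q(z_l)|$ elements to the union of the earlier ones. Hence
\begin{equation}\label{count}
\Big|\bigcup_{l=1}^dQ(z_l)\Big|\le\tau(z_1)+\sum_{l=1}^{d-1}\big(\tau(z_{l+1})-\tau(z_l\vee z_{l+1})\big).
\end{equation}

Let $w_l=(s_1,j_l)$. Then $w_1=z_1$, $w_l\wedge z_{l+1}=w_{l+1}$ and $w_l\vee z_{l+1}=z_l\vee z_{l+1}$. Submodularity of $\sigma$ gives
$$\tau(z_{l+1})-\tau(z_l\vee z_{l+1})\le\tau(w_{l+1})-\tau(w_l).$$
The right side of (\ref{count}) is therefore at most $\tau(w_d)$. Since $w\le w_d$ and $w\notin\mathcal Z$,
$$\tau(w_d)\le\tau(w)<D-\rho(w)=|Q(w)|.$$
So the set in (\ref{cover}) is a proper subset of $Q(w)$, as required.
\end{proof}

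\begin{proof}[Proof of Lemma~\ref{subspace}]
Put $\phi=\sigma-\rho$. We use induction on $\phi(0,0)$. If $\phi(0,0)=0$, then $\phi$ vanishes everywhere and we take $Y=0$.

Otherwise take $y$ from Lemma~\ref{vector}, and let $U'_s=U_s+\langle y\rangle$ and $\rho'(s,j)=\dim(U'_s+V_j)$. Then $\rho'=\rho+1$ where $\phi>0$, and $\rho'=\rho$ elsewhere. Thus
$$\sigma-\rho'=\max(\phi-1,0),$$
which is nonincreasing and vanishes at $j=n$. So $\sigma$ extends $\rho'$. By induction there is a subspace $Y'$ with $\dim(Y'+U'_s+V_j)=\sigma(s,j)$ for all $(s,j)$. Take $Y=Y'+\langle y\rangle$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{AB}]
\textit{Class A.} Private streams lie on no special cycle, so we ignore them. Root the tree. Let $|u|$ be the distance of $u$ from the root, and let $u\sqcap v$ be the deepest common ancestor of $u$ and $v$. Number the helpers by nondecreasing depth. Fix a helper $e$ and define $f(u)=|u|-2|u\sqcap e|$ for $u<e$.

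Consider a peer at $v$ with range $R$ that receives $e$. We claim that it receives $u<e$ if and only if $f(u)\le R-|v|$. Let $w=v\sqcap e$. If $u$ is not in the subtree rooted at $w$, then $u\sqcap v=u\sqcap e$, so the distance from $u$ to $v$ is $|v|+f(u)$. If $u$ is in that subtree, then both this distance and $|v|+f(u)$ are at most $|v|+|e|-2|w|\le R$. This proves the claim. The sets $B\cap[e-1]$ with $e\in B$ are thus sublevel sets of one function. They form a chain, and Lemma~\ref{order} applies.

\textit{Class B.} Choose $\delta>0$ so that no arrival or departure falls in any interval $(\alpha_i,\alpha_i+\delta]$. Call $b_i$ alive during $(\alpha_i,\omega_i)$, and $d_i$ alive during $[\alpha_i,\alpha_i+\delta]$. Then $\In_i$ is the set of streams alive at $\alpha_i$, and $\In_i\cup\Out_i$ is the set alive at $\alpha_i+\delta$.

Suppose there is a special cycle, and let $B_q$ be the set alive at time $\theta_q$. Choose $q$ with $\theta_q$ smallest. Reversing the cycle if necessary, assume $\theta_{q-1}\le\theta_{q+1}$. The stream $e_{q+1}$ is alive at $\theta_q$ and at $\theta_{q+1}$, and hence at $\theta_{q-1}$. So $e_{q+1}\in B_{q-1}$, which is impossible because $\ell\ge3$.
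\end{proof}

\begin{proof}[Proof of Lemma~\ref{C}]
The maximal cliques of a connected chordal graph can be arranged in a tree in which the cliques containing any given node form a subtree~\cite{gavril}. Root this tree at a clique $G_1$ containing $p_0$, and number the cliques $G_1,G_2,\ldots$ with parents before children. Let $P_1=\{p_0\}$, and for $l>1$ let $P_l$ be the intersection of $G_l$ with its parent. The sets $R_l=G_l\setminus P_l$ partition the peers, since a peer lies in $R_l$ exactly when $G_l$ is the highest clique containing it.

Define an acyclic network with one stream for each node of the graph. The source sends the stream of $p_0$. For each $l$ there is one peer with $\In_l=P_l$ and $\Out_l=R_l$, which demands the highest resolution demanded in $R_l$.

Its access family consists of maximal cliques, intersections of two of them, and singletons. Take the numbering that Lemma~\ref{order} gives for the maximal cliques. If $e\in G\cap G'$, then $G\cap G'\cap[e-1]$ is the smaller of $G\cap[e-1]$ and $G'\cap[e-1]$. The same numbering thus works for the whole access family, which is therefore totally balanced.

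Every node of $R_l$ is adjacent to every node of $P_l$. So the original nodes can run any code for the acyclic network, one clique per round.

Conversely, take an interactive code, and let $T_v$ be the list of all messages sent by node $v$. Let $W_l$ be the union of the sets $R_{l'}$ over the subtree rooted at $G_l$. Then $p_0\notin W_l$, and by the subtree property every neighbor of a node in $W_l$ lies in $W_l\cup P_l$. By induction on the rounds, everything sent or heard in $W_l$ is a function of $T_{P_l}$. This includes $T_{R_l}$ and the decoded outputs of the nodes in $R_l$. Also, $T_{p_0}$ is a function of the layers. The lists $T_v$ thus form a code for the acyclic network with the same rates and no larger error probability.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{free}]
Define the numbering, the chains $A^e_s$ and the family $\mathcal F$ as in Section~\ref{approach}. We choose $Y_1,Y_2,\ldots$ so that $\dim Y(B)\ge g(B)$ for all $B\subseteq[e]$, with equality when $B\in\mathcal F$.

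At step $e$, write $m=m_e$. For $0\le s\le m$, put $U_s=Y(A^e_s)$ and $\phi_s=g(A^e_s\cup\{e\})-g(A^e_s)$. Also put $U_{m+1}=V$ and $\phi_{m+1}=0$. The numbers $\phi_s$ are nonincreasing. For $s=1,\ldots,m+1$ in turn, choose $\phi_{s-1}-\phi_s$ vectors from $U_s$, one at a time. Let $Y_e$ be the span of all these vectors.

For each $B\subseteq[e-1]$, consider the span of $Y(B)$ and the vectors chosen so far. We require the next vector to lie outside this span, unless the span contains $U_s$. This excludes at most $2^N$ proper subspaces of $U_s$, and these cannot cover $U_s$ over a field of the assumed size.

Only $\phi_s$ vectors are chosen after stage $s$. So for $s\le m$,
$$\dim(Y_e+U_s)\le g(A^e_s)+\phi_s=g(A^e_s\cup\{e\}).$$

For the lower bound, fix $B\subseteq[e-1]$. Let $s$ be the last stage at which a chosen vector failed to enlarge the span belonging to $B$, with $s=0$ if there is none. After stage $s$ that span contains $Y(B)+U_s$, and each of the $\phi_s$ later vectors enlarges it. If $s=m+1$, the span is $V$, and $\dim V\ge g(B\cup\{e\})$. Otherwise, by induction and submodularity,
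$$\dim\big(Y(B)+Y_e\big)\ge g(B\cup A^e_s)+\phi_s\ge g(B\cup A^e_s\cup\{e\})\ge g(B\cup\{e\}).$$
The two bounds complete the induction.
\end{proof}

\end{document}
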